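# Minimax estimation of the integral of a power of a density, uniformly in the power

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the minimax risks for estimating $\int f^p$ (in relative error) and $\|f\|_p$ depend on the power $p$. The data are $n$ independent observations from a density $f$ on $[0,1]^d$ that lies in a Hölder ball of known order $\alpha>0$ and known radius $L>1$. For large $n$ our upper and lower bounds agree up to constants that depend only on $\alpha,d,L$. They cover $p=2$, $p=3$, every real $p\ge4$ and, for the norm, $p=\infty$. In this range the integral can be estimated with vanishing relative error if and only if $p=o(n^{\alpha/(2\alpha+d)})$. The rate for the norm passes through up to five regimes between fixed $p$ and $p=\infty$.

**AMS subject classifications:** Primary 62G05; 62G20; 62C20

**Keywords and phrases:** Nonlinear functional; $U$-statistic of growing order; Rényi entropy

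## 1. Introduction

Let $Z_1,\dots,Z_n$ be independent with a common density $f$ on $[0,1]^d$. The quantities to be estimated are $\psi(f;p)=\int f^p(z)\,dz$ and the norm $\|f\|_p$, where $p$ is known and may depend on $n$. Fix $\alpha>0$ and $L>1$. The model $\mathcal F$ is either of the following classes, each with its own exponent $\gamma$:

- all densities with $\|f\|_{C^\alpha[0,1]^d}\le L$, in which case $\gamma=\alpha\wedge1$;
- all densities with a periodic extension satisfying $\|f\|_{C^\alpha(\mathbb R^d)}\le L$, in which case $\gamma=\alpha\wedge2$.

For a fixed integer $p\ge2$ and $\alpha\le d/4$, the minimax mean square error for $\psi(f;p)$ has order

$$r_n=n^{-8\alpha/(4\alpha+d)}.$$

The lower bound is in [3], and Theorem 4.1 of Tchetgen, Li, Robins and van der Vaart [14] gives an estimator that attains it for each fixed integer $p\ge3$. The constant in that theorem depends on $p$ in an unspecified way. The dependence must be substantial, because $\|f\|_p$ tends to $\max f$, which is much harder to estimate.

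Here we find the exact order of the risk jointly in $n$ and $p$. Put

$$p_1=n^{\gamma/(2\alpha+d)},\qquad p_2=n^{\alpha/(2\alpha+d)},\qquad p_3=p_2(\log n)^{(\alpha+d)/(2\alpha+d)},$$

and

$$
\rho_{n,p}=\begin{cases}
\Big(\dfrac{p^{d/\gamma}}{n}\Big)^{1/2}+p\Big(\dfrac{p^{d/\gamma}}{n^2}\Big)^{2\alpha/(4\alpha+d)}, & p\le p_1,\\[2mm]
n^{-\alpha/(2\alpha+d)}, & p_1<p\le p_2,\\[1mm]
(p/n)^{\alpha/(\alpha+d)}, & p_2<p\le p_3,\\[1mm]
(\log n/n)^{\alpha/(2\alpha+d)}, & p_3<p\le\infty.
\end{cases}\tag{1.1}
$$

We prove that, for $n\ge n_0$ and $p\in\{2,3\}\cup[4,\infty]$,

$$
\inf_T\sup_{f\in\mathcal F}\mathbb E\big(T-\|f\|_p\big)^2\asymp\rho_{n,p}^2,\qquad
\inf_T\sup_{f\in\mathcal F}\mathbb E\Big(\frac{T}{\psi(f;p)}-1\Big)^2\asymp1\wedge p^2\rho_{n,p}^2,\tag{1.2}
$$

the second relation for finite $p$. Neither $n_0$ nor the implied constants depend on $p$. We use relative error for $\psi(f;p)$ because its size can be exponential in $p$. Since $1\le\psi(f;p)\le L^p$, the rate of [14] is the special case of (1.2) in which $p$ is a fixed integer and $\alpha\le d/4$.

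The fixed-power problem has a long history. The square is treated in [2] and [10], the cube and smooth functionals in [9], and adaptation to $\alpha$ in [13]. Goldenshluger and Lepski [4], [5] study $\|f\|_p$ over Nikolskii classes on $\mathbb R^d$, and [12], [6] study norms in the white noise model. Entropy estimation for densities that may vanish is the subject of [7]. In these papers the functional is fixed and the constants depend on it. At the other end, the logarithmic rate for the maximum is classical; see [11] for the white noise model. Growing powers have recently been studied for discrete distributions [1], [16], where smoothness plays no role. We know of no earlier result that gives the dependence on $p$ over a Hölder ball.

For $p\le p_1$ we build on the three-level expansion of [14], which goes back to [9]. We lower the first level from $n$ to $n/p^2$, which makes the Hoeffding decomposition summable uniformly in $p$. We leave one factor $f$ unsmoothed, as is done for the linear term in [5]. We also localize the variance bound, so that it can be compared with $\psi(f;p)^2$. Non-integer powers are reduced to polynomials, an idea that goes back to [12]; as in [16], only the fractional part of the power is approximated. For $p>p_1$ a suitably tuned plug-in estimator of the norm is optimal. The lower bounds apply the standard second moment method (see [8]) around a density whose peak is adjusted to $p$.

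Section 2 describes the projections, and Section 3 an estimator for polynomial functionals. Section 4 defines the final estimators and states the theorem, which is proved in Section 5.

We write $\beta=\alpha/d$, and $\ell$ for the largest integer smaller than $\alpha$. The norm $\|f\|_{C^\alpha}$ is the largest supremum norm of the derivatives of order at most $\ell$, plus the largest $(\alpha-\ell)$-Hölder constant of those of order $\ell$. For a function $b$ of $m\le n$ arguments, symmetric or not, $\mathbb U_nb$ is the average of $b(Z_{i_1},\dots,Z_{i_m})$ over all $m$-tuples of distinct indices. Unless stated otherwise, constants $C,c$ and those implied by $\lesssim,\gtrsim,\asymp$ depend only on $\alpha,d,L$. Integrals without a stated domain are over $[0,1]^d$.

## 2. Projections

A *level* is a number $k=2^{jd}$ with $j\in\{0,1,\dots\}$. The *$k$-cells* are the $k$ dyadic cubes of volume $1/k$, with boundaries assigned so that they form nested partitions of $[0,1]^d$. Let

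$$P_k(z,x)=k\,1\{z\text{ and }x\text{ lie in the same }k\text{-cell}\}.$$

Let $K_k$ denote both the orthogonal projection onto the functions that are polynomials of degree at most $\ell$ on each $k$-cell, and its kernel. Write $\bar f_k=K_kf$. There is a constant $C_0\ge1$ such that

$$|K_k(z,x)|\le C_0P_k(z,x),\tag{2.1}$$

$$\|f-\bar f_k\|_\infty\le C_0k^{-\beta},\qquad f\in\mathcal F.\tag{2.2}$$

The first bound follows by rescaling an orthonormal basis of polynomials on the unit cube. The second follows from the first, because on each cell $K_k$ reproduces a Taylor polynomial of $f$. Constants are reproduced too, so $\int\bar f_k=1$.

We let $K_\infty=P_\infty$ be the identity operator, so that $K_\infty(z,x)\,dz$ is the point mass at $x$. No product below contains more than one such factor.

## 3. Polynomial functionals

Let $\phi$ be a polynomial of degree at most $n$. Our estimator of $\int\phi(f)$ has two tuning parameters, $1\le\Lambda\le p_2$ and $0<v\le1$. They determine three levels:

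- $k_1$ is the smallest level that is at least $n/\Lambda^2$;
- $k_3$ is the smallest level that is at least $k_1\vee(n^2v)^{1/(1+4\beta)}$;
- $k_2$ is the largest level that is at most $\sqrt{k_1k_3}$.

Define the operators

$$
\begin{aligned}
D_{1,1}&=K_\infty-K_{k_1},\\
D_{2,1}&=2K_\infty-K_{k_3}-K_{k_1},& D_{2,2}&=K_{k_3}-K_{k_1},\\
D_{3,1}&=3K_\infty-2K_{k_2}-K_{k_1},& D_{3,2}&=D_{3,3}=K_{k_2}-K_{k_1},
\end{aligned}
$$

and the approximating functional

$$\Psi_\phi(f)=\sum_{t=0}^3\frac1{t!}\int\phi^{(t)}(\bar f_{k_1})\prod_{s=1}^tD_{t,s}f.\tag{3.1}$$

When multiplied out, this is a linear combination of terms $\int\prod_{s=1}^mK_{l_s}f$ with $m\le n$ and at most one $l_s$ infinite. Replacing each of them by $\mathbb U_n\int\prod_{s=1}^mK_{l_s}(z,Z_s)\,dz$ gives an unbiased estimator of $\Psi_\phi(f)$. We denote it by $\hat\Psi(\phi;\Lambda,v)$.

**Proposition 3.1.** *Let $f\in\mathcal F$. Let $H\ge0$ be constant on the $k_1$-cells, with $\|H\|_1\le W$ and $\|H\|_2\le Wv^{-1/2}$. Suppose that, for some $B\ge1$ and all $m\ge0$ and $z\in[0,1]^d$,*

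$$|\phi^{(m)}(y)|\le(B\Lambda)^mH(z)\quad\text{whenever }|y-f(z)|\le C_0/\Lambda.\tag{3.2}$$

*Then the root mean square error of $\hat\Psi(\phi;\Lambda,v)$ for $\int\phi(f)$ is at most*

$$C_BW\Big[\Lambda(nv)^{-1/2}+\Lambda^2(n^2v)^{-2\beta/(1+4\beta)}+(\Lambda/p_2)^{4+8\beta}\Big],\tag{3.3}$$

*where $C_B$ depends only on $B,\alpha,d,L$.*

The important feature is that $C_B$ does not depend on the degree of $\phi$.

## 4. Main result

For finite $p$ put $q=\lceil p\rceil$, $\kappa=q-p$ and $R=2(L+C_0)$. The binomial series gives, for $0\le y\le R$,

$$y^p=\sum_{j\ge0}\phi_j(y),\qquad\phi_j(y)=R^{-\kappa}\lambda_j\,y^q\Big(1-\frac yR\Big)^j,\qquad\lambda_j=\frac{\kappa(\kappa+1)\cdots(\kappa+j-1)}{j!},\tag{4.1}$$

with $\lambda_0=1$. Let $\phi_*=\sum_{0\le j\le2Rq}\phi_j$. For $p\le p_1$ we estimate $\psi(f;p)$ by

$$\hat\psi=\hat\Psi\big(\phi_*;p,p^{-d/\gamma}\big)+\sum_{2Rq<j\le p_2}\hat\Psi(\phi_j;j,1).\tag{4.2}$$

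These polynomials have degree $\lesssim p_2\le\sqrt n$, so (4.2) is well defined for large $n$. If $p$ is an integer, then $\phi_*(y)=y^p$, the sum vanishes, and $\hat\psi$ is a single $U$-statistic of order $p$.

Next let $\hat f_k(z)=n^{-1}\sum_{i}K_k(z,Z_i)$. Let $\tilde p$ be $p$ truncated to the interval $[p_2,p_3]$, let $k_0$ be the smallest level that is at least $(n/\tilde p)^{d/(\alpha+d)}$, and put

$$\tilde\theta=\|\hat f_{k_0}\|_p.$$

The estimator $\hat\theta$ of $\|f\|_p$ and the remaining cases of $\hat\psi$ are defined as follows.

- If $p\le p_1$, then $\hat\theta$ is the point of $[\tilde\theta-1/p,\tilde\theta+1/p]$ nearest to $(\hat\psi\vee0)^{1/p}$.
- If $p_1<p\le p_2$, then $\hat\theta=\tilde\theta$ and $\hat\psi=\tilde\theta^p$.
- If $p>p_2$, then $\hat\theta=\tilde\theta$ and $\hat\psi=0$.

**Theorem 4.1.** *Let $\alpha>0$, $d\ge1$ and $L>1$, and let $\mathcal F$ be either of the models of Section 1. There are positive constants $c,C,n_0$, depending only on $\alpha,d,L$, such that the following holds for $n\ge n_0$. The statements about $\psi(f;p)$ refer to finite $p$.*

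*(i) For every $p\in\{2,3\}\cup[4,\infty]$,*

$$\sup_{f\in\mathcal F}\mathbb E\big(\hat\theta-\|f\|_p\big)^2\le C\rho_{n,p}^2,\qquad\sup_{f\in\mathcal F}\mathbb E\Big(\frac{\hat\psi}{\psi(f;p)}-1\Big)^2\le C\big(1\wedge p^2\rho_{n,p}^2\big).$$

*(ii) For every $p\in[2,\infty]$ and every estimator $T$,*

$$\sup_{f\in\mathcal F}\mathbb E\big(T-\|f\|_p\big)^2\ge c\rho_{n,p}^2,\qquad\sup_{f\in\mathcal F}\mathbb E\Big(\frac T{\psi(f;p)}-1\Big)^2\ge c\big(1\wedge p^2\rho_{n,p}^2\big).$$

The following remarks concern the powers covered by (i). The simplest case is $\gamma=\alpha\le d/4$. The minimax relative mean square error for $\psi(f;p)$ then has order

$$1\wedge\Big(\frac{n}{p^{2+d/\alpha}}\Big)^{-8\alpha/(4\alpha+d)}.$$

This is the rate $r_n$ with the sample size divided by $p^{2+d/\alpha}$.

For every $\alpha$, formula (1.1) gives $(p/p_2)^{1+d/(2\alpha)}\le p\rho_{n,p}\le2p/p_2$ when $p\le p_2$, and $p\rho_{n,p}\ge1$ when $p>p_2$. Hence the minimax relative error tends to zero exactly when $p=o(p_2)$.

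If $\gamma<\alpha<d/4$, the first line of (1.1) contains two regimes. Its second term dominates for fixed $p$, and its first term dominates near $p_1$, so there are five regimes in all. The value $p^{-d/\gamma}$ is the order of the smallest volume on which $f^p$ can concentrate. For $\alpha>1$ it is smaller in the first model than in the periodic one, because $f$ may peak at a corner of the cube with nonzero gradient.

Since $1\le\|f\|_p\le L$, the rate $\rho_{n,p}$ is also minimax for the Rényi entropy $-\frac p{p-1}\log\|f\|_p$, including the min-entropy $-\log\|f\|_\infty$. We claim no upper bound for non-integer $p<4$.

## 5. Proof

We first prove Proposition 3.1 and five lemmas, and then the two parts of the theorem. Throughout, $f\in\mathcal F$. The first lemma is a localized form of Lemma 5.1 of [14].

**Lemma 5.1.** *Let $H$ be constant on the $k$-cells. Let $l_1\ge\dots\ge l_m\ge k$ be levels, except that $l_1=\infty$ is allowed. Then*

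$$\mathbb E\Big[\int H(z)\prod_{s=1}^mP_{l_s}(z,Z_s)\,dz\Big]^2\le L^m\|H\|_2^2\prod_{s=2}^ml_s.$$

*Proof.* As the partitions are nested, the integral equals $H(Z_1)\prod_{s\ge2}P_{l_s}(Z_1,Z_s)$. Condition on $Z_1$, and use $\mathbb EP_l(z,Z_s)^2\le Ll$ and $\mathbb EH(Z_1)^2\le L\|H\|_2^2$. ∎

*Proof of Proposition 3.1.* In this proof constants may depend on $B$. Since $\Lambda\le p_2$, we have $k_1\asymp n/\Lambda^2$ and $k_1^{-\beta}\le1/\Lambda$. By (2.2), condition (3.2) therefore applies to every $y$ between $\bar f_{k_1}(z)$ and $f(z)$, and $\|D_{t,s}f\|_\infty\le3C_0/\Lambda$.

For the bias we use the identities

$$
\begin{aligned}
(f-\bar f_{k_1})^2-(D_{2,1}f)(D_{2,2}f)&=(f-\bar f_{k_3})^2,\\
(f-\bar f_{k_1})^3-(D_{3,1}f)(D_{3,2}f)(D_{3,3}f)&=(f-\bar f_{k_2})^2(f+2\bar f_{k_2}-3\bar f_{k_1}).
\end{aligned}
$$

A Taylor expansion of $\phi$ around $\bar f_{k_1}$, with fourth order remainder, gives

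$$\Big|\int\phi(f)-\Psi_\phi(f)\Big|\lesssim W\big(\Lambda^4k_1^{-4\beta}+\Lambda^2k_3^{-2\beta}+\Lambda^3k_1^{-\beta}k_2^{-2\beta}\big).$$

As $k_2\asymp\sqrt{k_1k_3}$, the third term has the order of the geometric mean of the other two. Those two are bounded by the last and the middle term of (3.3), respectively.

For the variance, let $\Pi$ be the operator that centres a kernel in each of its arguments. The Hoeffding decomposition ([15], Chapters 11 and 12) gives

$$\mathbb U_nb-\mathbb Eb=\sum_{S\ne\emptyset}\mathbb U_n\Pi\,\mathbb E(b\mid Z_s,s\in S),\qquad\mathbb E(\mathbb U_n\Pi g)^2\le\binom nm^{-1}\mathbb Eg^2,\tag{5.1}$$

where $S$ runs over subsets of the arguments of $b$, and $g$ is any kernel with $m$ arguments.

Apply (5.1) to the $U$-statistic that estimates $\int\bar f_{k_1}^r\prod_{s\le t}D_{t,s}f$. Group the sets $S$ by the subset $J\subset\{1,\dots,t\}$ of $D$-factors that they contain and the number $i$ of other factors that they contain. Each group has $\binom ri$ members, which contribute equally. Summing over the monomials $y^r$ of $\phi^{(t)}$ yields

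$$\hat\Psi(\phi;\Lambda,v)-\Psi_\phi(f)=\sum_{t,J,i}\mathbb U_n\Pi g_{t,J,i}.$$

The sum is over $t\le3$, $t+i\le\deg\phi$ and $m:=|J|+i\ge1$, and

$$g_{t,J,i}=\frac1{t!\,i!}\int\phi^{(t+i)}(\bar f_{k_1}(z))\prod_{s\le t,\,s\notin J}D_{t,s}f(z)\prod_{s\in J}D_{t,s}(z,Z_s)\prod_{u=1}^iK_{k_1}(z,Z_{t+u})\,dz.$$

The nonrandom factors of the integrand are together bounded by $C^{i+1}\Lambda^{t+i}\Lambda^{-(t-|J|)}H=C^{i+1}\Lambda^mH$. By (2.1), $|g_{t,J,i}|$ is therefore at most $C^{i+1}\Lambda^m/i!$ times a sum of at most twelve integrals of the form in Lemma 5.1.

In each of these integrals, remove the largest level. The remaining $m-1$ levels equal $k_1$, except for at most one that equals $k_3$ or at most two that equal $k_2$. Since $k_2^2\le k_1k_3$, their product is at most $k_1^{m-2}k_3$. Hence

$$\big(\mathbb Eg_{t,J,i}^2\big)^{1/2}\le\frac{C^{i+1}}{i!}(\Lambda^2k_1)^{m/2}\,\frac{\sqrt{k_3}}{k_1}\|H\|_2.$$

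Now use $\binom nm\ge(n/e)^m/m!$, $\Lambda^2k_1\lesssim n$ and $m\le i+3$. By (5.1) and the triangle inequality, the standard deviation of the estimator is at most

$$\frac{\sqrt{k_3}}{k_1}\|H\|_2\sum_{i\ge0}\frac{C^{i+1}\sqrt{(i+3)!}}{i!}\lesssim\frac{W\sqrt{k_3}}{k_1\sqrt v}.$$

As $k_3\lesssim k_1+(n^2v)^{1/(1+4\beta)}$, this is bounded by the first two terms of (3.3). ∎

**Lemma 5.2.** *Let $2\le p<\infty$ and $v=p^{-d/\gamma}$, and let $k\ge1/v$ be a level. Let $F(z)$ be the supremum of $1\vee f$ over the $k$-cell that contains $z$. Then*

$$\|F^p\|_1\lesssim\psi(f;p),\qquad\|F^p\|_2\lesssim\psi(f;p)\,v^{-1/2}.$$

*Proof.* Put $\delta=p^{-1/\gamma}\le1$. Below, $x$ ranges over $[0,1]^d$ in the first model and over $\mathbb R^d$ in the periodic model. For a suitable $C$ and every $y\in[0,1]^d$, the set

$$\{x:|x-y|_\infty\le\delta,\ f(x)\ge f(y)-C/p\}$$

has measure at least $\delta^d=v$. If $\gamma\le1$, this follows from $|f(x)-f(y)|\lesssim|x-y|^\gamma$. If $\gamma>1$, the model is periodic and $f(x)\ge f(y)+\nabla f(y)\cdot(x-y)-C|x-y|_\infty^\gamma$. The set then contains at least half of the cube of side $2\delta$ centred at $y$.

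On this set $(1\vee f(y))^p\le e^C(1+f(x)^p)$. The $k$-cells have side at most $\delta$, so

$$F(z)^p\lesssim\frac1v\int_{|x-z|_\infty\le2\delta}\big(1+f(x)^p\big)\,dx.$$

Since $\psi(f;p)\ge1$, this gives $\|F^p\|_\infty\lesssim\psi(f;p)/v$. By Fubini's theorem it also gives $\|F^p\|_1\lesssim\psi(f;p)$. The product of these two bounds is a bound for $\|F^p\|_2^2$. ∎

**Lemma 5.3.** *For $p\in\{2,3\}\cup[4,\infty)$ and every $m\ge0$,*

$$|\phi_*^{(m)}(y)|\le C(Cp)^m(1\vee y)^p,\qquad-C_0/p\le y\le R/2,\tag{5.2}$$

$$|\phi_j^{(m)}(y)|\le C(2j)^mj^{-5},\qquad-C_0/j\le y\le R/2,\quad j>2Rq.\tag{5.3}$$

*Proof.* We have $0\le\lambda_j=\prod_{i=1}^j\big(1-(1-\kappa)/i\big)\le(j+1)^{\kappa-1}\le1$. For any $b>0$, the $i$th derivative of $y^q$ is bounded in absolute value by $(q/b)^i(|y|\vee b)^q$. For $y\le R/2$, that of $(1-y/R)^j$ is bounded by $(2j/R)^i(1-y/R)^j\le j^ie^{-jy/R}$. By Leibniz's rule,

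$$|\phi_j^{(m)}(y)|\le\lambda_j\,(q/b+j)^m\,(|y|\vee b)^q\,e^{-jy/R}.\tag{5.4}$$

For (5.2) take $b=1/2$ and sum over $j\le2Rq$, noting that $2q+j\lesssim p$. If $y\ge1/2$, then $\sum_je^{-jy/R}\lesssim1$ and $y^q\le R(1\vee y)^p$. If $y<1/2$, the sum of $(|y|\vee b)^qe^{-jy/R}$ is at most

$$(2Rq+1)\Big(\frac12\vee\frac{C_0}p\Big)^qe^{2qC_0/p},$$

which is bounded in $p\ge2$.

For (5.3) we may assume $p\ge4$, since otherwise $\phi_j=0$. Take $b=q/j$. For $-C_0/j\le y\le Rq/j$ we have $(|y|\vee b)^qe^{-jy/R}\le e(Rq/j)^q$. The same bound holds for larger $y$, where the left side is decreasing. Finally, $Rq/j\le1/2$ and $q=(4+\kappa)+(p-4)$, so

$$\lambda_j(Rq/j)^q\le j^{\kappa-1}(Rq/j)^{4+\kappa}2^{4-p}\le j^{-5}(Rq)^52^{4-p}\lesssim j^{-5}.\qquad∎$$

**Lemma 5.4.** *Put $\nu=4+d/\alpha$, and let $k$ be a level with $\sigma:=\sqrt{k/n}\le1/\nu$.*

*(a) If $2\le p\le\sigma^{-2}$ and $\varepsilon=k^{-\beta}+\sigma+p\sigma^2$, then*

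$$\mathbb E\big|\|\hat f_k\|_p-\|f\|_p\big|^\nu\lesssim\varepsilon^\nu,\qquad\mathbb E\|\hat f_k\|_p^{4p}\le(\|f\|_p+C\varepsilon)^{4p}.$$

*(b) If $2\le\log n\le\sigma^{-2}$, then $\mathbb E\|\hat f_k-f\|_\infty^2\lesssim k^{-2\beta}+\sigma^2\log n$.*

*Proof.* Let $\xi=\hat f_k-\bar f_k$. By (2.1), $\xi(z)$ is an average of $n$ independent centred variables, each bounded by $2C_0k$ and with variance $\lesssim k$. Hence $\mathbb Ee^{s\xi(z)}\le e^{Cs^2\sigma^2}$ for $|s|\le2\sigma^{-2}$.

Let $2\le t\le4\sigma^{-2}$, $a\in\mathbb R$ and $b=(a^2+t\sigma^2)^{1/2}$. Then $t/b\le2\sigma^{-2}$ and $|a|\le b$. The inequality $|y|^t\le b^te^{-t}(e^{ty/b}+e^{-ty/b})$ gives

$$\big(\mathbb E|a+\xi(z)|^t\big)^{2/t}\le2^{2/t}b^2e^{2Ct\sigma^2/b^2}\le2^{2/t}(a^2+C't\sigma^2),\tag{5.5}$$

where the last step uses $t\sigma^2/b^2\le1$. Minkowski's integral inequality and the triangle inequality in $L_{p/2}$ now show that, for $2\le p\le t$ and bounded nonrandom $g$,

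$$\big(\mathbb E\|g+\xi\|_p^t\big)^{1/t}\le2^{1/t}\big(\|g\|_p^2+C't\sigma^2\big)^{1/2}.\tag{5.6}$$

For (a) take $g=\bar f_k$ and $t=4(p\vee\sigma^{-1})$. We have $1\le\|\bar f_k\|_p\le\|f\|_p+C_0k^{-\beta}$, $1/t\le\sigma$ and $t\sigma^2\le4\varepsilon\le12$. So the right side of (5.6) is at most $G:=\|f\|_p+C\varepsilon\lesssim1$. As $t\ge4p$, the second claim follows.

Since $t\ge\nu$, Bernoulli's inequality gives $(y-1)_+\le(\nu/t)y^{t/\nu}$ for $y\ge0$. With $y=\|\hat f_k\|_p/G$ we obtain

$$\mathbb E\big(\|\hat f_k\|_p-G\big)_+^\nu\le(G\nu/t)^\nu\lesssim\sigma^\nu.$$

For deviations in the other direction, choose $w$ with $\|w\|_{p/(p-1)}=1$ and $\int w\bar f_k=\|\bar f_k\|_p$. Then

$$\|\hat f_k\|_p\ge\int w\hat f_k\ge\|f\|_p-C_0k^{-\beta}+\int w\xi.$$

Because $\|w\|_1\le1$, inequality (5.5) with $a=0$ and $t=\nu$ gives $\mathbb E|\int w\xi|^\nu\lesssim\sigma^\nu$. This proves (a).

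For (b), the identity $\xi=K_k\xi$, (2.1) and Hölder's inequality give $\|\xi\|_\infty\le C_0k^{1/t}\|\xi\|_t$. Take $t=\log n$, so that $k^{1/t}\le e$. Then apply (5.6) with $g=0$ and $p=t$, together with (2.2). ∎

**Lemma 5.5.** *Let $f_0\in\mathcal F$ be positive, let $\Delta>0$, and let $\pi$ be a finitely supported prior on $\mathcal F$. Suppose that*

$$\pi\big\{f:\|f\|_p\ge e^\Delta\|f_0\|_p\big\}\ge\frac12,\qquad\iint\Big(\int\frac{ff'}{f_0}\Big)^nd\pi(f)\,d\pi(f')\le2.\tag{5.7}$$

*Then for every $T$ the two suprema in Theorem 4.1(ii) are $\gtrsim\Delta^2$ and $\gtrsim1\wedge p^2\Delta^2$, respectively.*

*Proof.* The double integral is the second moment, under $\mathbb P_{f_0}$, of the likelihood ratio of the mixture $\int\mathbb P_f\,d\pi(f)$. By the Cauchy–Schwarz inequality, $\int\mathbb P_f(E)\,d\pi(f)\le(2\mathbb P_{f_0}(E))^{1/2}$ for every event $E$. So either $\mathbb P_{f_0}(E)\ge1/32$, or $\mathbb P_f(E^c)\ge1/2$ for some $f\in\mathcal F$ with $\|f\|_p\ge e^\Delta\|f_0\|_p$.

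For $E=\{T\ge e^{\Delta/2}\|f_0\|_p\}$, the error on the event in question is at least $\Delta/2$ in both cases. For $E=\{T\ge e^{p\Delta/2}\psi(f_0;p)\}$, the relative error on it is at least $1-e^{-p\Delta/2}$. ∎

### Proof of Theorem 4.1(i)

Write $\rho=\rho_{n,p}$, $\psi=\psi(f;p)$ and $\theta=\|f\|_p$.

*The plug-in estimator.* We apply Lemma 5.4 with $k=k_0$. In each of the three cases below its conditions hold for $n\ge n_0$, with $n_0$ independent of $p$.

If $p\le p_2$, then $k_0^{-\beta}\asymp\sigma\asymp1/p_2$, and part (a) gives

$$\mathbb E|\tilde\theta-\theta|^\nu\lesssim p_2^{-\nu},\qquad\mathbb E(\tilde\theta/\theta)^{4p}\le(1+C/p_2)^{4p}\lesssim1.\tag{5.8}$$

For $p_1<p\le p_2$ this proves the bound for $\hat\theta$. The bound for $\hat\psi$ follows from (5.8), the inequality $|y^p-1|\le p|y-1|(1\vee y)^p$ with $y=\tilde\theta/\theta$, and the Cauchy–Schwarz inequality.

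If $p_2<p\le p_3$, then $k_0^{-\beta}\asymp p\sigma^2\asymp\rho$ and $\sigma\lesssim1/p_2\le\rho$, so part (a) gives the bound for $\hat\theta$. If $p>p_3$, then $k_0\asymp(n/\log n)^{d/(2\alpha+d)}$, and we use part (b) with $|\tilde\theta-\theta|\le\|\hat f_{k_0}-f\|_\infty$. In these two cases $\hat\psi=0$ has relative error $1\le p\rho$.

*The estimator $\hat\psi$ for $p\le p_1$.* Consider the first term of (4.2), for which $\Lambda=p$ and $v=p^{-d/\gamma}$. As $n\ge p^{(2\alpha+d)/\gamma}\ge p^{2+d/\gamma}$, we have $k_1\ge1/v$. Let $F$ be as in Lemma 5.2 with $k=k_1$.

If $|y-f(z)|\le C_0/p$, then $(1\vee y)^p\le e^{C_0}F(z)^p$. By (5.2) and Lemma 5.2, Proposition 3.1 therefore applies with $H=CF^p$, $B\lesssim1$ and $W\lesssim\psi$. The first two terms in the bracket of (3.3) add up to $p\rho$. The third is at most the second, because $v\le p^{-1/\beta}$ and $p\le p_2$ imply

$$p^2(n^2v)^{-2\beta/(1+4\beta)}\ge(p/p_2)^{(4+8\beta)/(1+4\beta)}\ge(p/p_2)^{4+8\beta}.$$

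So the first term of (4.2) estimates $\int\phi_*(f)$ with root mean square error $\lesssim p\rho\,\psi$.

By (5.3), Proposition 3.1 applies to the $j$th term of the sum in (4.2) with $H=W=Cj^{-5}$ and $B=2$. The terms of (4.1) that are not estimated are bounded by (5.3) with $m=0$. The total contribution of all $j>2Rq$ to the root mean square error is thus at most a multiple of

$$\sum_{1\le j\le p_2}j^{-5}\Big[\frac j{\sqrt n}+j^2n^{-4\beta/(1+4\beta)}+\Big(\frac j{p_2}\Big)^{4+8\beta}\Big]+\sum_{j>p_2}j^{-5}\lesssim\frac1{\sqrt n}+n^{-4\beta/(1+4\beta)}+p_2^{-4}.$$

Since $p_2^{-4}=n^{-4\beta/(1+2\beta)}\le n^{-4\beta/(1+4\beta)}$ and $\psi\ge1$, this too is $\lesssim p\rho\,\psi$. Hence

$$\mathbb E(\hat\psi/\psi-1)^2\lesssim p^2\rho^2.\tag{5.9}$$

This is the claim, because $p\rho\le2$ for $p\le p_1$.

*The estimator $\hat\theta$ for $p\le p_1$.* Put $S=(\hat\psi\vee0)^{1/p}$. On the event $|\tilde\theta-\theta|\le1/p$, the interval that defines $\hat\theta$ contains $\theta$. On this event

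$$|\hat\theta-\theta|\le|S-\theta|\wedge\frac2p\lesssim\frac1p\Big|\frac{\hat\psi}\psi-1\Big|.$$

Here we used $1\le\theta\le L$ and the inequality $|y^p-1|\gtrsim(p|y-1|)\wedge2$ for $y\ge0$. By (5.9), this event contributes $\lesssim\rho^2$ to the risk.

On the complementary event $|\hat\theta-\theta|\le2|\tilde\theta-\theta|$. By (5.8), its contribution is at most

$$4p^{\nu-2}\,\mathbb E|\tilde\theta-\theta|^\nu\lesssim p^{-2}(p/p_2)^{\nu}\le p^{-2}(p/p_2)^{2+d/\alpha}=\frac{p^{d/\alpha}}n\le\rho^2.\qquad∎$$

### Proof of Theorem 4.1(ii)

By Lemma 5.5 it suffices to verify (5.7) with $\Delta\gtrsim\rho=\rho_{n,p}$.

*The base density.* Let $U(z)=\sum_iz_i^\gamma$ in the first model and $U(z)=\sum_i|\sin\pi z_i|^\gamma$ in the periodic model. In both cases $U\in C^\alpha$. For a width $\delta$ with $p^{-1/\gamma}\le\delta\le1$, put

$$f_0=M-\frac{\tau U}{p\delta^\gamma},\qquad M=1+\frac\tau{p\delta^\gamma}\int U.$$

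For $p=\infty$ this means $f_0=M=1$. Fix the constant $\tau>0$ so small that $\|f_0\|_{C^\alpha}\le(1+L)/2$ and $3/4\le f_0\le M\le2$ for all such $p$ and $\delta$.

For finite $p$, the function $w=(f_0/M)^{p-1}$ satisfies

$$1-\tau U/\delta^\gamma\le w\le\exp\big(-\tau U/(4\delta^\gamma)\big).$$

Integrating the upper bound gives $\int w\lesssim\delta^d$, and also $\int w\le\int e^{-\tau U/4}<1$. Since $U(z)\lesssim|z|_\infty^\gamma$, there are constants $C_1,c_1>0$ and $\epsilon\in(0,1]$ such that

$$\psi(f_0;p)\lesssim M^p\delta^d,\qquad f_0\ge M-\frac{C_1}p\ \text{ on }[0,\delta]^d,\qquad w-\int w\ge c_1\ \text{ on }[0,\epsilon\delta]^d.\tag{5.10}$$

*The perturbations.* Fix a smooth function $\varphi$ with compact support in $(0,1)^d$, such that $\int\varphi=0$, $|\varphi|\le1$, and $\varphi=1$ on some subcube. Divide $[0,\delta]^d$ into $m^d$ cubes of side $h=\delta/m$. Let $\varphi_j$ be $\varphi$ translated and dilated to the $j$th cube. For $\omega\in\{-1,0,1\}^{m^d}$ put

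$$f_\omega=f_0+a\sum_j\omega_j\varphi_j,\qquad a=c_2h^\alpha.$$

The sum, extended periodically if required, has Hölder norm $\lesssim h^{-\alpha}$. So we can fix a constant $c_2\in(0,1/4]$ such that every $f_\omega$ belongs to $\mathcal F$. Moreover,

$$\int\frac{f_\omega f_{\omega'}}{f_0}=1+\sum_j\omega_j\omega_j'b_j,\qquad0\le b_j=a^2\int\frac{\varphi_j^2}{f_0}\le h^{2\alpha+d}.\tag{5.11}$$

*Step 1: one bump at a random place.* Suppose $p>Ap_2$. The constants $A\ge1$ and $\eta\in(0,1)$ are chosen below. Take

$$h=\eta\rho^{1/\alpha}=\eta\min\Big\{\Big(\frac pn\Big)^{1/(\alpha+d)},\Big(\frac{\log n}n\Big)^{1/(2\alpha+d)}\Big\},\qquad s=nh^{2\alpha+d},\qquad m=\lceil e^s\rceil,$$

and $\delta=mh$. Then

$$s\le\eta\log n,\qquad s\le\eta ph^\alpha,\qquad ph^\alpha\ge\eta^\alpha A.$$

If $\eta<1/(2\alpha+d)$, the first inequality gives $\delta\le1$ for $n\ge n_0$. If $\eta^\alpha A\ge1$, the third gives $\delta\ge h\ge p^{-1/\alpha}\ge p^{-1/\gamma}$. So the width is admissible.

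Let $\pi$ be uniform on the $m^d$ densities $f=f_0+a\varphi_j$. By (5.11), the double integral in (5.7) is at most $1+m^{-d}e^s\le2$.

If $p=\infty$, then $\|f\|_\infty=1+a$, and $\Delta=\log(1+a)\gtrsim\rho$ will do. If $p<\infty$ and $c_2\eta^\alpha A\ge2C_1$, then (5.10) shows that $f\ge M+a/2$ on a set of measure $\gtrsim h^d$. Hence $\psi(f;p)\gtrsim h^dM^pe^{pa/8}$, and

$$\log\frac{\psi(f;p)}{\psi(f_0;p)}\ge\frac{pa}8-d\log m-C\ge\Big(\frac{c_2}8-d\eta\Big)ph^\alpha-C_2,$$

where $C_2$ does not depend on $\eta$ or $A$.

Fix $\eta<\min\{1/(2\alpha+d),\,c_2/(16d)\}$. Then fix $A$ with $c_2\eta^\alpha A\ge\max\{1,2C_1,32C_2\}$. The last display is now at least $pa/32$, so (5.7) holds with $\Delta=a/32\gtrsim\rho$.

*Step 2: one bump at the peak.* Suppose $p\le Ap_2$, and take $\delta=p^{-1/\gamma}\vee n^{-1/(2\alpha+d)}$. Fix a smooth nonzero function $\chi$ with $0\le\chi\le1$ and compact support in $(0,\epsilon)^d$. Let $\chi_\delta=\chi(\cdot/\delta)$, and let $\pi$ be the point mass at

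$$f=f_0+u\Big(\chi_\delta-\int\chi_\delta\Big),\qquad u=c_3(n\delta^d)^{-1/2}.$$

We have $u\le c_3/p_2\le c_3\delta^\alpha$, so $f\in\mathcal F$ for a small constant $c_3\in(0,1/4]$. Also $(\int f^2/f_0)^n\le(1+2c_3^2/n)^n\le2$. Convexity of $y^p$ and (5.10) give

$$\psi(f;p)-\psi(f_0;p)\ge puM^{p-1}\int\chi_\delta\Big(w-\int w\Big)\gtrsim puM^p\delta^d\gtrsim pu\,\psi(f_0;p).$$

Since $pu\le A$, condition (5.7) holds with $\Delta\gtrsim(n\delta^d)^{-1/2}$.

For $p_1<p\le Ap_2$ this quantity equals $1/p_2\ge\rho/A$. For $p\le p_1$ it is the first term of $\rho$, so only the second term remains.

*Step 3: many bumps with random signs.* Suppose $p\le p_1$. Take $\delta=p^{-1/\gamma}$ and $h_*=(n^2\delta^d)^{-1/(4\alpha+d)}$, so that $h_*\le n^{-1/(2\alpha+d)}\le\delta$. With $m=\lceil\delta/h_*\rceil$ we have $h_*/2\le h\le h_*$ and $pa\le p/p_2\le1$.

Let $\pi$ be the law of $f_\omega$ when the $\omega_j$ are independent symmetric signs. By (5.11), the double integral in (5.7) is at most

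$$\prod_j\cosh(nb_j)\le\exp\big(\tfrac12n^2\delta^dh^{4\alpha+d}\big)\le e^{1/2}<2.$$

On $[0,\delta]^d$ we have $f_0-a\ge\frac12\vee\big(M-(C_1+1)/p\big)$, and hence $(f_0-a)^{p-2}\gtrsim M^p$. A second order Taylor expansion gives

$$\psi(f_\omega;p)-\psi(f_0;p)\ge pa\sum_j\omega_j\int f_0^{p-1}\varphi_j+c\,p^2a^2M^p\delta^d.$$

The first term on the right is symmetrically distributed, so it is nonnegative with probability at least $1/2$. On that event (5.10) gives $\psi(f_\omega;p)\ge(1+c'p^2a^2)\psi(f_0;p)$. As $pa\le1$, condition (5.7) holds with

$$\Delta\gtrsim pa^2\asymp p\Big(\frac{p^{d/\gamma}}{n^2}\Big)^{2\alpha/(4\alpha+d)}.$$

For $p\le p_1$, the larger of the values from Steps 2 and 3 is $\gtrsim\rho$. ∎
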